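\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb R}

\title{Estimating the architecture of multilayer perceptrons:\\ a correction and a short proof of consistency}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A theorem of Rynkiewicz states that penalized likelihood recovers the number of hidden units of a multilayer perceptron (MLP) with bounded weights and Gaussian noise, however slowly the penalty grows. We show that this statement is false as printed, even for the hyperbolic tangent, and we give a short proof of a corrected statement with the same penalties. The proof uses no reparametrization and no entropy bound for generalized scores. For sigmoid networks, it gives the original statement for every input dimension and every number of redundant units for which that statement is true.
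\end{abstract}

\section{Introduction}

We wish to estimate the number $k^0$ of hidden units of an MLP regression model, knowing that $k^0\le M$. With unbounded weights, the likelihood ratio of an oversized network diverges (Fukumizu \cite{F03}). For weights in a compact set, Rynkiewicz \cite[Th\'eor\`eme 2.1]{R06} asserts that any penalty which is $o(n)$, and whose increments tend to infinity, gives a consistent estimator. His argument reparametrizes the model, expands the likelihood to second order, counts brackets for the generalized scores and applies a theorem of Gassiat \cite{G}.

\emph{That assertion cannot be proved as printed:} Proposition \ref{counter} refutes it whenever $M\ge k^0+3$ and the input has dimension $d\ge2$. Nearby units with output weights of both signs can cancel to high order, and the hypotheses of \cite{R06} do not control what remains. We prove the following instead, for the same penalties.
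\begin{itemize}
\item For sigmoid networks, the original statement holds in all the other cases, namely $M\le k^0+2$ or $d=1$. For arbitrary $M$ we find the sharp moment condition (Corollary \ref{sigmoid}).
\item For a general transfer function, consistency holds under hypotheses whose order grows with $M-k^0$ (Theorem \ref{main}). If the output weights are nonnegative, or if $M\le k^0+1$, the three derivatives and six moments of \cite{R06} suffice. We then use the longer list of independent functions that Rynkiewicz adopted in \cite{R16}. We do not know whether the shorter list of \cite{R06} is enough in these two cases.
\end{itemize}

The closest works are \cite{R10}, which keeps the output weights away from zero and anticipates that higher expansions are needed otherwise, and \cite{R16}, which takes them nonnegative. Both rely on reparametrization and bracketing. Mendes \cite{Me} assumes a linear representation of the model and leaves the MLP for future work. As in \cite[Lemma 2.1]{R16}, we bound the likelihood ratio by completing a square. The simplification is to treat a network as a signed measure, with a norm dual to $C^r$, so that the noise enters through a single smooth random function. To compare this norm with the empirical one, we adapt the compactness and moment arguments used for mixtures by Chen \cite{C}, Heinrich and Kahn \cite{HK}, and Wu and Yang \cite{WY}; see \cite{NW} for a formulation with test functions.

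Here is the model. For $x\in\R^d$ put $\tilde x=(1,x)$. A \emph{unit} is a vector $u=(b,w)\in\R\times\R^d$, and we write $\phi_x(u)=\phi(u^T\tilde x)$. The transfer function $\phi$ is bounded and has three bounded derivatives. A network with $k$ units has parameter $\theta=(\beta,(a_i,u_i)_{i\le k})$ and computes
\[
F_\theta(x)=\beta+\sum_{i=1}^k a_i\phi_x(u_i).
\]
The parameter lies in a compact set $\Theta_k$ on which $\|w_i\|\ge\eta>0$, and $\Theta=\bigcup_{k\le M}\Theta_k$. The true parameter $\theta^0\in\Theta_{k^0}$ is minimal: its units $u_i^0$ are distinct and its weights $a_i^0$ are nonzero, as the reparametrization of \cite{R06} also requires. We observe
\[
Y_t=F_{\theta^0}(X_t)+\varepsilon_t,\qquad 1\le t\le n.
\]
The $X_t$ are i.i.d.\ with a density $q>0$ on $\R^d$. The $\varepsilon_t$ are i.i.d.\ ${\cal N}(0,\sigma^2)$ and independent of the inputs, and $\sigma$ is known.

\section{Identification of the number of hidden units}

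Let $l_n$ be the log-likelihood, and let $\hat k$ maximize $T_n(k)=\max_{\Theta_k}l_n-p_n(k)$ over $1\le k\le M$. To each $\theta$ we attach the signed measure
\[
\mu_\theta=\sum_{i=1}^k a_i\delta_{u_i}-\sum_{i=1}^{k^0}a_i^0\delta_{u_i^0}.
\]
The hypotheses of \cite{R06} are as follows.
\begin{description}
\item[H-1:] If $\theta\in\Theta$ and $F_\theta=F_{\theta^0}$, then $\beta=\beta^0$ and $\mu_\theta=0$.
\item[H-2:] $E\|X\|^6<\infty$.
\item[H-3:] The functions $x_jx_l\phi''$ $(l\le j)$, $\phi''$, $x_j\phi'$ and $\phi'$, with the derivatives evaluated at $(u_i^0)^T\tilde x$ for $i\le k^0$, are linearly independent.
\item[H-4:] $p_n$ is increasing, $p_n(k)=o(n)$, and $p_n(k)-p_n(k')\to\infty$ for $k>k'$.
\end{description}
Set $r=2$ if all the $a_i$ are nonnegative on $\Theta$, and $r=\max(2,M-k^0+1)$ otherwise. For a unit $v$, set $r_v=r$ if $v$ is one of the $u_i^0$, and $r_v=r-2$ if not. We replace H-2 and H-3 by:
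\begin{description}
\item[H-2$'$:] $\phi$ has $r+1$ bounded derivatives and $E\|X\|^{2r+2}<\infty$.
\item[H-3$'$:] If $V$ is the set of units of some $\theta\in\Theta$ with $F_\theta=F_{\theta^0}$, then the constant $1$ and the functions
\[
x\mapsto\partial^\alpha\phi_x(v)=\tilde x^\alpha\phi^{(|\alpha|)}(v^T\tilde x),\qquad v\in V,\quad\alpha\in\mathbb N^{d+1},\quad|\alpha|\le r_v,
\]
are linearly independent.
\end{description}
For $r=2$, H-2$'$ is H-2, and the list in H-3$'$ is that of \cite{R16}.

\begin{theorem}\label{main}
Assume H-1, H-2$'$ and H-3$'$. Then $\max_\Theta l_n-l_n(\theta^0)=O_P(1)$. If H-4 also holds, then $P(\hat k=k^0)\to1$.
\end{theorem}

\paragraph{Proof.}
Write $L_n(\theta)=l_n(\theta)-l_n(\theta^0)$, $g_\theta=F_\theta-F_{\theta^0}$, $\|g\|_n^2=n^{-1}\sum_t g(X_t)^2$ and $\mu(f)=\int f\,d\mu$. Let $\|f\|_{m,B}=\max_{|\alpha|\le m}\sup_B|\partial^\alpha f|$. Choose $R$ so that every unit allowed by $\Theta$ is interior to $U=\{(b,w):|b|\le R,\ \eta/2\le\|w\|\le R\}$, and define
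\[
N(\theta)=|\beta-\beta^0|+\sup\{|\mu_\theta(f)|:\ f\in C^r,\ \|f\|_{r,U}\le1\}.
\]
On each $\Theta_k$, the function $N$ is bounded and lower semicontinuous. It is positive when $\mu_\theta\ne0$. Finally put
\[
W_n(u)=\frac1{\sqrt n}\sum_t\varepsilon_t\phi_{X_t}(u),\qquad
S_n=\frac1{\sqrt n}\Big|\sum_t\varepsilon_t\Big|+\|W_n\|_{r,U},
\]
and let $c_n$ be the largest $c\in[0,1]$ such that $\|g_\theta\|_n\ge cN(\theta)$ on $\Theta$. Since $g_\theta(x)=\beta-\beta^0+\mu_\theta(\phi_x)$,
\begin{equation}\label{basic}
\sigma^2L_n(\theta)=\sum_t\varepsilon_tg_\theta(X_t)-\frac n2\|g_\theta\|_n^2
\le\sqrt n\,S_nN(\theta)-\frac n2c_n^2N(\theta)^2 .
\end{equation}
We show below that $S_n=O_P(1)$ and that $\liminf c_n>0$ almost surely. Granting this, maximization of \eqref{basic} in $N$ gives $\max_\Theta L_n\le S_n^2/(2\sigma^2c_n^2)=O_P(1)$. Moreover
\[
T_n(k)-T_n(k^0)\le\max_{\Theta_k}L_n-p_n(k)+p_n(k^0).
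\]
For $k>k^0$, this tends to $-\infty$ in probability by H-4. For $k<k^0$, the measure $\mu_\theta$ is never zero, so $N\ge N_0>0$ on the compact set $\Theta_k$. Then \eqref{basic} gives $\sigma^2\max_{\Theta_k}L_n\le O_P(\sqrt n)-nc_n^2N_0^2/2$, and the same conclusion follows because the penalties are $o(n)$. It remains to prove the two claims.

\begin{lemma}\label{noise}
$S_n=O_P(1)$.
\end{lemma}

\noindent\emph{Proof.}
Fix $|\alpha|\le r$ and condition on the inputs. Then $G=\partial^\alpha W_n$ is a continuous centered Gaussian process on $U$, with
\[
EG(u)^2\le K_n^2,\qquad E(G(u)-G(u'))^2\le K_n^2\|u-u'\|^2,\qquad K_n^2=\frac Cn\sum_t\|\tilde X_t\|^{2r+2}.
\]
The Sudakov--Fernique inequality \cite[Theorem 7.2.11]{V} says that, of two centered Gaussian processes, one whose increments all have smaller variance has the smaller expected supremum. Comparing $\pm G$ with $K_nu^T\xi$, where $\xi$ is standard normal in $\R^{d+1}$, gives $E\sup_U(\pm G)\le CK_n$. As $\sup|G|\le|G(u_0)|+\sup G+\sup(-G)$ for any $u_0\in U$, we get $E\sup_U|G|\le CK_n$. Integrating over the inputs and using H-2$'$ shows that $ES_n$ is bounded. \hfill$\square$

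\medskip
For the second claim, we use the fact that a measure with few atoms is controlled by few moments, however close the atoms are. Case (a) below is a dual form of Kergin's interpolation theorem \cite{K}.

\begin{lemma}\label{moments}
Let $\mu$ be a finitely supported signed measure on a closed ball $B\subset\R^{d+1}$ with center $v$ and radius at most $1$. Put $[\mu]_m=\max_{|\alpha|\le m}|\mu((u-v)^\alpha)|$. Suppose that (a) $\mu$ has at most $m+1$ atoms, or (b) $m=2$ and $\mu\ge0$ outside $\{v\}$, or (c) $m=0$ and $\mu\ge0$. Then, for $f\in C^m(B)$,
\[
|\mu(f)|\le C_m\|f\|_{m,B}\,[\mu]_m,
\]
where $C_m$ depends only on $m$ and $d$.
\end{lemma}

\noindent\emph{Proof.}
(a) The case $m=0$ is clear. For $m\ge1$, choose an atom $z$ and write
\[
f(u)=f(z)+\sum_l(u-z)_lf_l(u),\qquad f_l(u)=\int_0^1\partial_lf(z+s(u-z))\,ds.
\]
The measure $\mu_l=(u-z)_l\,\mu$ has at most $m$ atoms. Also $[\mu_l]_{m-1}\le2[\mu]_m$ and $\|f_l\|_{m-1,B}\le\|f\|_{m,B}$. Since $\mu(f)=f(z)\mu(1)+\sum_l\mu_l(f_l)$, induction gives the result.

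(b) The function $f$ differs from its first-order Taylor polynomial at $v$ by at most $C\|f\|_{2,B}\|u-v\|^2$, and $\int\|u-v\|^2d|\mu|=\int\|u-v\|^2d\mu\le(d+1)[\mu]_2$. Case (c) is immediate. \hfill$\square$

\begin{lemma}\label{lower}
Almost surely, $\liminf c_n>0$.
\end{lemma}

\noindent\emph{Proof.}
Almost surely, each ball with rational center and radius receives a positive limiting fraction of the $X_t$. Fix such a sequence of inputs. It has the following property:
\begin{quote}
$(*)$ If $n_j\to\infty$, $\|g_j\|_{n_j}\to0$, and $g_j$ converges locally uniformly to a continuous function $g$, then $g=0$.
\end{quote}
Indeed, if $g\ne0$, then $|g_j|$ is eventually bounded away from zero on one of these balls.

Suppose that $\|g_{\theta_j}\|_{n_j}/N(\theta_j)\to0$, with $n_j\to\infty$ and $N(\theta_j)>0$. We may assume that $\theta_j\to\theta^*$ in some $\Theta_k$. Since $N$ is bounded, $(*)$ gives $g_{\theta^*}=0$. By H-1, the set $V$ of units of $\theta^*$ contains every $u_i^0$. Write $\mu_{\theta_j}=\sum_{v\in V}\mu_{j,v}$ by grouping the atoms according to their limits. For large $j$, the measure $\mu_{j,v}$ is carried by a ball $B_{j,v}\subset U$ with center $v$ and radius $\tau_j\to0$.

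Each true unit is the limit of at least one unit of $\theta_j$. Hence $\mu_{j,v}$ has at most $M-k^0+2$ atoms if $v$ is a true unit, and at most $M-k^0$ otherwise. So Lemma \ref{moments} applies to $\mu_{j,v}$ with $m=r_v$, by (a) for signed weights and by (b) or (c) for nonnegative weights. It gives
\[
0<N(\theta_j)\le C\rho_j,\qquad\text{where }\rho_j=\max\Big(|\beta_j-\beta^0|,\ \max_{v\in V}[\mu_{j,v}]_{r_v}\Big).
\]
Along a subsequence, $(\beta_j-\beta^0)/\rho_j\to A_0$ and $\mu_{j,v}((u-v)^\alpha)/\rho_j\to A_{v,\alpha}$ for $|\alpha|\le r_v$. One of these limits has modulus $1$.

Now subtract from $\phi_x$ its Taylor polynomial of degree $r_v$ at $v$. The remainder has $\|\cdot\|_{r_v,B_{j,v}}$-norm at most $C\tau_j\|\tilde x\|^{r+1}$. By Lemma \ref{moments} again, its integral against $\mu_{j,v}$ is $O(\rho_j\tau_j\|\tilde x\|^{r+1})$. Therefore, locally uniformly in $x$,
\[
\frac{g_{\theta_j}(x)}{\rho_j}\longrightarrow A_0+\sum_{v\in V}\sum_{|\alpha|\le r_v}\frac{A_{v,\alpha}}{\alpha!}\,\partial^\alpha\phi_x(v).
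\]
But $\|g_{\theta_j}/\rho_j\|_{n_j}\to0$, so the limit vanishes by $(*)$. This contradicts H-3$'$, and completes the proofs of the lemma and of the theorem. \hfill$\blacksquare$

\section{Sigmoid functions and necessity of the correction}

For $\phi=\tanh$ we require $b_i>0$ on $\Theta$, which is how \cite{R06} removes the sign symmetry. The logistic function $(1+\tanh(t/2))/2$ is covered by a change of parameters. Hypothesis H-1 then goes back to Sussmann \cite{S}. The next lemma gives H-1, H-3 and H-3$'$ together. Its proof extends to all orders the pole argument of Fukumizu \cite{F96}, also used in \cite{R10}.

\begin{lemma}\label{poles}
Let $\phi=\tanh$, and let $v_i=(b_i,w_i)$ be finitely many units with $w_i\ne0$ and $v_i\ne\pm v_j$ for $i\ne j$. Then $1$ and all the functions $\tilde x^\alpha\phi^{(|\alpha|)}(v_i^T\tilde x)$ are linearly independent.
\end{lemma}

\noindent\emph{Proof.}
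The monomials $\tilde x^\alpha$ with $|\alpha|=l$ are distinct. So a nontrivial relation reads $A+\sum_{i,l}P_{il}(x)\phi^{(l)}(v_i^T\tilde x)=0$, with polynomials $P_{il}$ that are not all zero. Restriction to a generic line preserves the hypotheses and keeps the nonzero $P_{il}$ nonzero. We may thus take $d=1$, and the relation extends meromorphically to $\mathbb C$.

Discard the units that do not occur. Choose $i$ with $|w_i|$ maximal, then $l$ maximal with $P_{il}\ne0$. For each odd prime $p$, the point $z_p=(p\pi\sqrt{-1}/2-b_i)/w_i$ is a pole of order $l+1$ of $\phi^{(l)}(b_i+w_iz)$. If it is also a pole for a unit $j\ne i$, then $v_j=\kappa v_i$ with $\kappa p\in\mathbb Z$. As $0<|\kappa|<1$, this happens for at most one $p$ for each $j$. For large $p$, therefore, $z_p$ is neither a pole for another unit nor a zero of $P_{il}$. The left side of the relation then has a pole at $z_p$, which is impossible. \hfill$\square$

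\begin{corollary}\label{sigmoid}
Let $\phi=\tanh$ with $b_i>0$ on $\Theta$, and assume H-4. If $E\|X\|^{2r}<\infty$, or if $d=1$, then $P(\hat k=k^0)\to1$. In particular, H-2 suffices when $M\le k^0+2$.
\end{corollary}

\noindent\emph{Proof.}
Moments were used only in Lemma \ref{noise}, so it is enough to check that $S_n=O_P(1)$. If $d=1$, each $\partial^\alpha\phi_x(u)$ is bounded for $(u,x)\in U\times\R$, because the derivatives of $\phi$ decay exponentially. Since $U$ is then a union of two disjoint closed rectangles, the same proof works with $K_n$ constant.

For general $d$, write $\phi^{(l)}(t)=\phi^{(l)}(-\infty)+\int1_{\{t>s\}}\phi^{(l+1)}(s)\,ds$, where $\phi^{(l+1)}$ is integrable. This gives
\[
\sup_u|\partial^\alpha W_n(u)|\le C\sup_H\Big|\frac1{\sqrt n}\sum_t\varepsilon_t\tilde X_t^\alpha1_H(X_t)\Big|,
\]
where $H$ ranges over the open half-spaces and $\R^d$ itself. The products of a fixed square-integrable function with these indicators form a Donsker class \cite[Lemma 2.6.18, Theorems 2.6.7 and 2.5.2]{VW}. Hence the right side is $O_P(1)$ for $|\alpha|\le r$. \hfill$\blacksquare$

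\medskip
The last result shows that, for signed weights, both the number of moments and the number of derivatives must grow with $M-k^0$. It uses nearly orthogonal score functions, an idea of Hartigan that Fukumizu \cite{F03} applied to unbounded weights.

\begin{proposition}\label{counter}
Let $d\ge2$ and $r=M-k^0+1\ge4$. Define $\Theta_k$ by $|\beta|,|a_i|\le2$, $\frac12\le b_i\le k^0+1$ and $\frac12\le\|w_i\|\le2$, and let $F_{\theta^0}(x)=\sum_{i=1}^{k^0}\phi(i+x_1)$. Suppose that either
\begin{enumerate}
\item[(i)] $\phi=\tanh$, and the coordinates of $X$ are independent Student variables with $2r$ degrees of freedom; or
\item[(ii)] $\phi(t)=\tanh t+(1-t^2)_+^{r-1/2}$, and $X$ is standard normal.
\end{enumerate}
Then $\phi$ has three bounded derivatives, H-1, H-2 and H-3 hold, and there is a penalty satisfying H-4 for which $P(\hat k=k^0)\to0$.
\end{proposition}

\noindent\emph{Proof.}
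Smoothness and H-2 are clear. In case (i), Lemma \ref{poles} gives H-1 and H-3, as well as H-3$'$ for the model with $M=k^0$. The same holds in case (ii). Indeed, on the nonempty open set where all $|v_i^T\tilde x|>1$, a linear relation for $\phi$ is a relation for $\tanh$, and the latter extends to $\R^d$ by analyticity. Theorem \ref{main} with $M=k^0$ now gives $\max_{\Theta_{k^0}}L_n=O_P(1)$. We show that $\max_{\Theta_M}L_n\to\infty$ in probability.

By Hermite interpolation, there are reals $\gamma,\gamma_0,\dots,\gamma_{r-1}$ such that $\gamma P'(0)+\sum_{l=0}^{r-1}\gamma_lP(l)=P^{(r)}(0)$ for every polynomial $P$ of degree at most $r$. For small $h>0$, put
\[
\psi_x(s)=\phi(1+x_1+sx_2),\qquad G_h(x)=\gamma h\,\psi_x'(0)+\sum_{l=0}^{r-1}\gamma_l\,\psi_x(lh).
\]
Then $G_h\in L^2(q)$. By Taylor's formula, $h^{-r}G_h(x)\to x_2^r\phi^{(r)}(1+x_1)$ almost everywhere as $h\to0$. This limit is not in $L^2(q)$: in case (i) the second coordinate has an infinite moment of order $2r$, and in case (ii) $\phi^{(r)}(t)^2$ is of order $(1-t)^{-1}$ as $t\uparrow1$. By Fatou's lemma, $h^{-r}\|G_h\|_2\to\infty$. The unit vectors $e_h=G_h/\|G_h\|_2$ therefore tend to zero almost everywhere, and hence weakly in $L^2(q)$. So, for any $J$, we can choose $h_1,\dots,h_J$ such that the Gram matrix $\Gamma$ of the $e_{h_j}$ is as close to the identity as we wish.

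Fix $h$. Give the first true unit the output weight $1+\tau\gamma_0$ and the input weight $w_{12}=\tau\gamma h$. Add the $r-1=M-k^0$ terms $\tau\gamma_l\psi_x(lh)$, $1\le l\le r-1$. For small $\tau$ this defines $\theta\in\Theta_M$, and $g_\theta(x)=\tau G_h(x)+O(\tau^2(1+x_2^2))$. Given $z>0$, take $\tau=\sigma z/(\sqrt n\|G_h\|_2)$. The identity in \eqref{basic} becomes
\[
L_n(\theta)=z\,\xi_{n,h}-\frac{z^2}2+o_P(1),\qquad \xi_{n,h}=\frac1{\sigma\sqrt n}\sum_t\varepsilon_te_h(X_t).
\]
By the central limit theorem, $(\xi_{n,h_j})_{j\le J}$ converges in law to ${\cal N}(0,\Gamma)$. Letting $\Gamma$ approach the identity, we obtain
\[
\limsup_n P\Big(\max_{\Theta_M}L_n\le z^2/4\Big)\le P\big({\cal N}(0,1)\le z\big)^J .
\]
Since $J$ and $z$ are arbitrary, $\Delta_n=\max_{\Theta_M}l_n-\max_{\Theta_{k^0}}l_n$ tends to infinity in probability. Choose a deterministic sequence $\lambda_n\to\infty$ with $0<\lambda_n\le\sqrt n$ and $P(\Delta_n>M\lambda_n)\to1$. The penalty $p_n(k)=k\lambda_n$ satisfies H-4, and $T_n(M)>T_n(k^0)$ with probability tending to one. \hfill$\blacksquare$

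\medskip
In case (i), every moment of order less than $2r$ is finite, so the exponent in Corollary \ref{sigmoid} cannot be lowered when $r\ge4$ and $d\ge2$. The penalty in the counterexample may grow very slowly, and we do not claim that the BIC fails there. Under the hypotheses of Theorem \ref{main} or of Corollary \ref{sigmoid}, the BIC is consistent, since it satisfies H-4.

\end{document}
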